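# A Symmetric Proof of Barron's Characterization of Posterior Consistency

Claude

*Autonomous unpublished manuscript*

SUMMARY

Barron's necessary and sufficient conditions for exponential concentration of a posterior distribution are derived from one inequality. For any test, the posterior probability of the alternative upon acceptance and the probability of acceptance under the alternative are two conditional probabilities of the same event. They have the same mean, so the tail of either bounds the tail of the other. Sufficiency uses this bound in one order and necessity in the other. The hypotheses and constants of the original result are retained.

*Keywords:* POSTERIOR CONSISTENCY; UNIFORMLY CONSISTENT TESTS; BAYES MIXTURE; EXPONENTIAL RATES.

## 1. INTRODUCTION

In this paper we simplify the proof of the consistency theorem of Barron (1999, Section 8). Under a local condition on the prior, the theorem says that a set has exponentially small posterior probability exactly when it splits into two parts, one of exponentially small prior mass and the other rejected by a test with uniformly exponentially small error.

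The two conditions turn out to be mirror images. One says that the data make certain parameters unlikely, apart from a negligible set of data. The other says that the parameter makes certain data unlikely, apart from a negligible set of parameters. Under the joint distribution of parameter and data, one line of calculation leads from either statement to the other. The local condition is needed once, to show that a set of data which is negligible for the Bayes mixture is also negligible for the true distribution.

The theorem is stated in Section 2, and its entire proof is in Section 3. Section 4 recovers the versions for general rates and for almost sure convergence, and identifies the exact exponent.

The background is the work of Schwartz (1965) on tests and consistency, and that of Barron (1988, 1999), who proves sufficiency and necessity by two separate lemmas. For sufficiency he writes the posterior as a quotient of integrated likelihood ratios and bounds the numerator and denominator under the true distribution. For necessity he makes a second calculation under the prior, and we keep his choice of test and exceptional set. Xing and Ranneby (2008) give another proof for i.i.d. data, through a chain of implications involving fractional moments of that numerator and the prior average of the type II error. That average is the common mean used below. The passage from the mixture to the true distribution is a standard change of measure, which underlies Barron's merging and the remote contiguity of Kleijn (2021). Kleijn likewise bounds the posterior under a mixture before changing measure.

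These earlier arguments are elementary too, and we introduce no new tool. The simplification is the symmetry, which makes one calculation serve for both directions and removes the analysis of the numerator.

## 2. THE CHARACTERIZATION OF CONSISTENCY

Let the data $X^n$ have model distributions $P(\cdot|\theta)$, with jointly measurable densities $p(x|\theta)$ relative to a $\sigma$-finite measure $\lambda$. Let $W$ be a prior probability distribution on the parameter space $\Theta$. All sets are taken to be measurable. Write

$$m(x,A)=\int_A p(x|\theta)\,W(d\theta),\qquad m(x)=m(x,\Theta),$$

and let $M$ be the mixture distribution, with density $m$. The posterior is $W(A|x)=m(x,A)/m(x)$ when $0<m(x)<\infty$. On the remaining $M$-null set we put $W(A|x)=W(A)$.

The data actually follow a distribution $P^*$ with density $p^*$, which need not belong to the model. No independence is assumed. The model, the prior and the parameter space may all change with $n$, and we suppress that subscript.

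A sequence of parameter sets $A_n$ has the *local property* if, for every $\epsilon>0$,

$$P^*\{m(X^n,A_n)>e^{-n\epsilon}p^*(X^n)\}\to1. \tag{1}$$

**Theorem** (Barron): *If $A_n$ has the local property, then the following are equivalent.*

*(i) For some $r_0>0$,*

$$P^*\{W(A_n^c|X^n)\le e^{-nr_0}\}\to1.$$

*(ii) For some $r_1,r_2>0$, there are splittings $A_n^c=B_n\cup C_n$ and critical sets $S_n$ with*

$$W(B_n)\le e^{-nr_1},\qquad P^*(S_n)\to0,\qquad \sup_{\theta\in C_n}P(S_n^c|\theta)\le e^{-nr_2}.$$

*Given (i), any positive $r_1,r_2$ with $r_1+r_2=r_0$ will do in (ii). Given (ii), any positive $r_0<\min\{r_1,r_2\}$ will do in (i).*

This statement includes the extensions that Barron notes alongside his theorem, to varying sets, varying models and priors, and distributions outside the family.

## 3. PROOF OF THE CHARACTERIZATION

For any choice of the critical set $S_n$, define two functions with values in $[0,1]$,

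$$u(x)=1\{x\notin S_n\}\,W(A_n^c|x),\qquad v(\theta)=1\{\theta\notin A_n\}\,P(S_n^c|\theta).$$

**Lemma:** *Exchange of parameter and data. For all $s,t\ge0$,*

$$s\,M\{u>s\}\le t+W\{v>t\}, \tag{2}$$

*and symmetrically*

$$t\,W\{v>t\}\le s+M\{u>s\}. \tag{2'}$$

*Necessity.* Assume (i), and put $s=e^{-nr_0}$ and $t=e^{-nr_2}$. Take $S_n=\{x:W(A_n^c|x)>s\}$. Then $P^*(S_n)\to0$ and $\{u>s\}$ is empty. By (2'), the subset $B_n=\{v>t\}$ of $A_n^c$ has prior mass at most $s/t=e^{-nr_1}$. On $C_n=A_n^c\setminus B_n$ we have $P(S_n^c|\theta)=v(\theta)\le t$. This is (ii).

*Sufficiency.* Assume (ii), let $0<r_0<\min\{r_1,r_2\}$, and again put $s=e^{-nr_0}$ and $t=e^{-nr_2}$. Then $\{v>t\}\subset B_n$. By (2), the set $N_n=\{u>s\}$ has $M(N_n)\le2e^{-2n\epsilon}$, where $2\epsilon=\min\{r_1,r_2\}-r_0$. For any $a>0$, splitting $N_n$ according to whether $p^*\le m/a$ gives

$$P^*(N_n)\le M(N_n)/a+P^*\{m<ap^*\}. \tag{3}$$

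With $a=e^{-n\epsilon}$ both terms tend to zero, the second by (1) since $m(x)\ge m(x,A_n)$. Hence $P^*(S_n\cup N_n)\to0$. Outside $S_n\cup N_n$ we have $W(A_n^c|x)=u(x)\le s$. This is (i).

**Proof of the Lemma:** The integrals $\int u\,dM$ and $\int v\,dW$ both equal the probability of $\{\theta\notin A_n,\ X^n\notin S_n\}$ under the joint distribution $W(d\theta)P(dx|\theta)$. The first computes it by conditioning on the data, and the second by conditioning on the parameter. Since $s\,1\{u>s\}\le u$ and $v\le t+1\{v>t\}$,

$$s\,M\{u>s\}\le\int u\,dM=\int v\,dW\le t+W\{v>t\}. \tag{4}$$

Interchanging $(u,M,s)$ with $(v,W,t)$ gives (2'). The Lemma and the Theorem are proved. ∎

## 4. FURTHER CONSEQUENCES

Nothing in this section is needed for the Theorem. We first check that the shorter argument yields the other known forms of the result, and then sharpen the exponent.

### 4.1. *General Rates*

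Fix $n$ and positive numbers $a,b,c,\delta$. Suppose $A_n^c\subset B_n\cup C_n$, where $W(B_n)\le b$ and $P(S_n^c|\theta)\le c$ on $C_n$. With $t=c$ and $s=(b+c)/(a\delta)$, inequality (2) gives $M\{u>s\}\le a\delta$. Then (3) gives

$$P^*\Big\{W(A_n^c|X^n)>\frac{b+c}{a\delta}\Big\}\le\delta+P^*(S_n)+P^*\{m<ap^*\}.$$

This is a finite sample form of Lemma 6 of Barron (1999), with the same constants.

Conversely, let $S_n=\{x:W(A_n^c|x)>s\}$, where $s\le bc$. Then (2') gives $W\{v>c\}\le b$, while $P(S_n^c|\theta)\le c$ on the rest of $A_n^c$. This yields his Lemma 7.

### 4.2. *Almost Sure Convergence*

Suppose the $X^n$ are defined on one probability space, and that for each $\epsilon>0$ the event in (1) occurs for all large $n$, almost surely. The Theorem then holds with the inequality in (i) required almost surely for all large $n$, and with $P^*(S_n)\to0$ replaced by the requirement that $X^n\in S_n$ only finitely often, almost surely.

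Necessity is proved as before. For sufficiency, the bound

$$P^*\big(N_n\cap\{m\ge e^{-n\epsilon}p^*\}\big)\le e^{n\epsilon}M(N_n)\le2e^{-n\epsilon}$$

is summable. By the Borel–Cantelli lemma and the almost sure local property, $X^n\notin N_n$ for all large $n$, almost surely, and the conclusion follows as before. For i.i.d. data this version is due to Barron (1988); see also Choi and Ramamoorthi (2008, Theorem 3.11).

### 4.3. *The Exact Exponent*

With the constants in the Theorem, passing from (i) to (ii) and back loses at least half of $r_0$. The loss disappears when several splittings are used together.

**Proposition:** *Assume the local property and let $r>0$. Then (i) holds for every positive $r_0<r$ if and only if (ii) holds for every positive pair $r_1,r_2$ with $r_1+r_2<r$.*

**Proof:** The forward implication is contained in the Theorem. For the converse, fix $0<r_0<r$ and choose $h>0$ and an integer $k$ with $r_0<kh<(k+1)h<r$. For $j=1,\ldots,k$, apply (ii) with $r_1=(k+1-j)h$ and $r_2=jh$. Let $S_n$ be the union of the $k$ critical sets. Then $P^*(S_n)\to0$, and since enlarging a critical set can only decrease $v$,

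$$W\{v>e^{-njh}\}\le e^{-n(k+1-j)h},\qquad j=1,\ldots,k.$$

Considering the least $j$, if any, for which $v>e^{-njh}$, we see that

$$v\le e^{-nkh}+\sum_{j=1}^k e^{-n(j-1)h}\,1\{v>e^{-njh}\}.$$

Thus $\int v\,dW\le(k+1)e^{-nkh}$. By the first two relations in (4), the set $N_n=\{u>e^{-nr_0}\}$ has $M(N_n)\le(k+1)e^{-n(kh-r_0)}$. Now (1) and (3), with $a=e^{-n(kh-r_0)/2}$, give $P^*(N_n)\to0$. Outside $S_n\cup N_n$ the posterior probability of $A_n^c$ is at most $e^{-nr_0}$, which proves (i). ∎
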